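# The Sample Complexity of Linear Instrumental Variable Synthesis from Many Weak Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Allele scores and Ivy combine many instrumental variable (IV) candidates into a single summary. We determine how many samples this takes in a latent factor model with $m$ weak, possibly invalid candidates. In the model, the total signal is bounded and residual dependencies are sparse. The loadings of a latent valid IV are orthogonal to the sources of invalidity and stronger than those of $K$ latent confounders, where $K$ is fixed.

For $n\le m^{1-\delta}$ samples, we find the minimax bias of a linear summary and the minimax error of an arbitrary effect estimator, both up to constants. Weights learned from the candidates alone have constant worst-case bias. Weights that also use the risk factor achieve vanishing bias exactly when $n\gg m^{1/2}$ for $K=0$, and when $n\gg m^{(2K+3)/(2K+4)}$ for $K\ge1$. The effect itself can be estimated exactly when $n\gg m^{2/3}$ for $K=0$, and when $n\gg m^{(2K+1)/(2K+2)}$ for $K\ge1$. So building a linear summary without the outcome is rate-optimal for $K=0$ and has a polynomial cost in samples for $K\ge1$.

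The upper bounds need only fourth moments and are attained in polynomial time. The lower bounds use Gaussian instances. We also show that the exponent $2/3$ persists when all variables are binary and 99% of the candidates are valid.

## 1 Introduction

An instrumental variable makes it possible to estimate the effect of a risk factor $x$ on an outcome $y$ despite confounding. In Mendelian randomization, the analyst usually has a long list of *candidates* $w_1,\dots,w_m$, each weak and possibly invalid. A common response has two phases. The first compresses the candidates into a summary, and the second uses the summary as an IV. If the first phase never looks at $y$, one summary can serve many outcomes.

Kuang et al. (2020) gave this practice a model. Their method, Ivy, treats valid candidates as noisy readings of a latent valid IV $z$, and recognizes them by their dependence on one another. Its guarantee requires $n\gtrsim m$ samples to learn which candidates are valid. Its bound on the squared error of the effect carries a factor $m^{5/2}/\sqrt n$.

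This leaves three basic questions. How many samples does synthesis need? Which variables must the synthesis phase see? And does the division into two phases lose anything?

We answer these questions when the candidates outnumber the samples and are so weak that together they carry a bounded amount of signal. The table shows the growth of $n$ that is necessary and sufficient for each task. It holds for $n\le m^{1-\delta}$ under the assumptions of Section 3.2, chiefly that $z$ is the strongest latent factor and that its loadings are orthogonal to the sources of invalidity. Here $K$ counts the other latent factors among the candidates.

| Task | $K=0$ | $K\ge1$ |
|---|---|---|
| Linear summary with vanishing bias, from $w$ | impossible | impossible |
| Linear summary with vanishing bias, from $(w,x)$ | $n\gg m^{1/2}$ | $n\gg m^{(2K+3)/(2K+4)}$ |
| Consistent effect estimate, from $(w,x,y)$ | $n\gg m^{2/3}$ | $n\gg m^{(2K+1)/(2K+2)}$ |

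Our contributions are the following.

- We find the minimax bias of linear synthesis (Theorem 1). An asymptotically valid IV can be built even when the latent factor cannot be detected from the candidates alone.
- We find the minimax error over all effect estimators (Theorem 2). With one confounding factor, $n\gg m^{3/4}$ samples determine the effect, whereas an outcome-blind linear summary needs $n\gg m^{5/6}$.
- We show that the threshold $m^{2/3}$ remains sharp in a fully binary model with almost all candidates valid (Theorem 3).
- We prove a coupling theorem for low-rank Gaussian models (Theorem 4). It limits both what a test can distinguish and where any learned weight vector can point.

## 2 Background

We write $y=\beta x+e$, where $\beta$ is a constant causal effect and $e$ may be correlated with $x$. A variable $s$ is a valid IV if $\operatorname{Cov}(s,e)=0$ and $\operatorname{Cov}(s,x)\ne0$.

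### 2.1 IV Synthesis

A *linear summary* is a score $a^\top w$ whose weights $a$ are learned from training data. Allele scores have this form, with weights that may depend on $x$ (Burgess and Thompson, 2013). Ivy's algorithm learns its parameters from $w$ alone, and samples its summary from a logistic function of a linear score.

### 2.2 Effect Estimation

Given a summary $s$, the second phase estimates the Wald ratio $\operatorname{Cov}(s,y)/\operatorname{Cov}(s,x)$. We use this covariance form throughout, whereas Kuang et al. use a ratio of logistic coefficients. The quality of a weight vector is measured by

$$\operatorname{bias}(a)=\min\Big\{1,\ \Big|\frac{\operatorname{Cov}(a^\top w,y)}{\operatorname{Cov}(a^\top w,x)}-\beta\Big|\Big\}.$$

The covariances are over a new subject, with $a$ held fixed, and the bias is $1$ if the denominator vanishes. No amount of second-phase data removes this error.

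## 3 IV Synthesis With Fewer Samples Than Candidates

We state the model, then the algorithm, then the guarantees. Proofs are in Appendix B.

### 3.1 Problem Setup

All variables are centered. The candidates satisfy

$$w=\theta z+\Phi c+\eta\in\mathbb R^m .$$

The latent IV $z\in\mathbb R$ and the confounding factors $c\in\mathbb R^K$ have identity joint covariance and are uncorrelated with $\eta$. Further confounders of $x$ and $y$ are allowed, and $\eta$ may be correlated with both $x$ and $e$. In particular, every candidate may be invalid even when $K=0$.

**Notation.** Put $L=\theta\theta^\top+\Phi\Phi^\top$ and $\Gamma=(\Gamma_x,\Gamma_y)=\operatorname{Cov}(w,(x,y))\in\mathbb R^{m\times2}$. Norms are Euclidean or operator norms. Our rates are built from

$$\xi=\sqrt{m/n},\qquad \varepsilon_j=\xi^j/\sqrt n .$$

For $j\ge0$, we have $\varepsilon_j\to0$ exactly when $n\gg m^{j/(j+1)}$. Also $\varepsilon_{-1}=m^{-1/2}$.

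**Inputs and Outputs.** We receive $n$ independent samples, the number $K$, and the constant $B$ below. We return a weight vector $\hat a$ or an estimate $\hat\beta$.

### 3.2 Assumptions

Let $\mathcal M_K(B)$ be the class of models with the following properties.

1. *Latent IV.* $\operatorname{Cov}(z,e)=0$, $|\operatorname{Cov}(z,x)|\ge1/B$, and $|\beta|\le B$.
2. *Orthogonality.* $\theta$ is orthogonal to $\operatorname{Cov}(\eta,x)$, to $\operatorname{Cov}(\eta,e)$, and to the columns of $\Phi$.
3. *Dominance.* $\|\theta\|^2\ge\|\Phi\|^2+1/B$.
4. *Weak candidates and sparse dependencies.* $L_{ii}\le m^{-1/2}$ for all $i$. Also $\operatorname{Cov}(\eta)=D+D'$, where $D$ is symmetric with at most $B$ nonzero entries per row and $\|D'\|\le m^{-1/2}$. The support of $D$ is unknown.
5. *Moments.* $\mathbb Ex^4,\mathbb Ey^4\le B$, and $\mathbb E(u^\top w)^4\le B$ for all unit vectors $u$.

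In Ivy's setting, orthogonality holds because the supports are disjoint: $\theta$ lives on the valid candidates and the other vectors on the invalid ones. Dominance takes the place of Ivy's majority rule. Neither of these two conditions implies the other. Assumption 5 bounds $\|\theta\|$, so a typical candidate explains a fraction $O(1/m)$ of the variance of $z$.

### 3.3 Algorithmic Framework

Let $u_0=\theta/\|\theta\|,u_1,\dots,u_K$ be orthonormal eigenvectors of $L$ whose span contains its range. Let $\lambda_k$ be the eigenvalues, and put $v_k=\Gamma^\top u_k\in\mathbb R^2$. For $j\ge1$,

$$M_j:=\Gamma^\top L^j\Gamma=\sum_{k=0}^K\lambda_k^jv_kv_k^\top,\qquad v_0=\alpha\,(1,\beta)^\top,\tag{1}$$

where $\alpha=\|\theta\|\operatorname{Cov}(z,x)$. The list $(\lambda_k,v_k)_{k=0}^K$ lies in the compact set $\mathcal T$ defined by

$$0\le\lambda_k\le B,\quad \|v_k\|\le2B,\quad \lambda_0\ge\tfrac1B+\max\{0,\lambda_1,\dots,\lambda_K\},\quad |\alpha|\ge B^{-2},\quad|\beta|\le B .$$

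The algorithm estimates the moments $M_j$ and never estimates the eigenvectors. Each empirical quantity below uses its own fold of the sample, and the number of folds is constant.

**Step 1: Remove Visible Dependencies.** Estimate each entry of $\Sigma=\operatorname{Cov}(w)$ by a median of means. Mask the diagonal and every entry whose estimate exceeds $3\tau$ in magnitude, where $\tau=C\sqrt{\log m/n}$.

**Step 2: Estimate Moments.** Let $\hat\Gamma_0$ and $\hat\Gamma'$ be two empirical versions of $\Gamma$. Let $\hat\Sigma_1,\dots,\hat\Sigma_{2K+2}$ be empirical averages of $ww^\top$ with the masked entries set to zero. Put

$$\hat\Gamma_j=\hat\Sigma_j\hat\Gamma_{j-1},\qquad \hat M_j=\hat\Gamma'^\top\hat\Gamma_j .$$

**Step 3: Synthesize an IV or Estimate the Effect.** Choose a list in $\mathcal T$ whose moments $\tilde M_j$ minimize $\max_j\|\hat M_j-\tilde M_j\|/\varepsilon_{j+1}$ to within $1$.

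- *To estimate the effect,* fit $1\le j\le2K+1$ and return the fitted value of $\beta$.
- *To synthesize an IV,* fit only the $xx$ entries, for $1\le j\le2K+2$. From the fitted eigenvalues, form $q(\lambda)=\prod_{k=1}^K(\lambda-\tilde\lambda_k)=\sum_jq_j\lambda^j$. Return the $x$ column $\hat a$ of $\sum_jq_j\hat\Gamma_{j+1}$. This does not use $y$.

The weights $\hat a$ are a noisy version of $Lq(L)\Gamma_x$. The factor $L$ removes the invalidity carried by $\eta$, and $q(L)$ removes the confounding factors. A grid search suffices for the fit, so the running time is polynomial for fixed $K$.

### 3.4 Theoretical Analysis

Throughout, fix $K\ge0$, $\delta\in(0,\frac12)$, and $B\ge B_0(K)$ for a sufficiently large constant $B_0(K)$. We take $m$ sufficiently large and $1\le n\le m^{1-\delta}$. The constants in the theorems depend only on $K$, $B$ and $\delta$.

**Synthesis Error.** Our first result concerns the best possible weights.

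**Theorem 1.** *(a) Over all weight vectors $\hat a$ computed from $n$ samples of $w$,*

$$\inf_{\hat a}\sup_{\mathcal M_K(B)}\mathbb E\operatorname{bias}(\hat a)\asymp1 .$$

*(b) Over all weight vectors computed from $n$ samples of $(w,x)$,*

$$\inf_{\hat a}\sup_{\mathcal M_K(B)}\mathbb E\operatorname{bias}(\hat a)\asymp\begin{cases}\min\{1,\varepsilon_1\},&K=0,\\ \min\{1,\sqrt{\varepsilon_{2K+3}}\},&K\ge1.\end{cases}$$

*The weights of Section 3.3 attain this rate. Their Wald ratio on $n$ further samples, clipped to $[-B,B]$, has expected absolute error $O(\varepsilon_2)$ for $K=0$ and $O(\sqrt{\varepsilon_{2K+3}})$ for $K\ge1$.*

**Remark.** The hard instances are Gaussian. For Gaussian data, any randomized function of $a^\top w$ has the same Wald ratio as $a^\top w$, whenever that ratio is defined. Passing the score through a logistic link and sampling from it therefore does not escape the lower bounds. In these instances every learned linear summary has correlation $O_P(\sqrt{n/m})$ with $z$ (Appendix B.5). So a summary can become valid long before it can become strong.

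**Causal Effect Estimation Error.** We next allow any estimator at all.

**Theorem 2.** *Over all estimators computed from $n$ samples of $(w,x,y)$,*

$$\inf_{\hat\beta}\sup_{\mathcal M_K(B)}\mathbb E|\hat\beta-\beta|\asymp\begin{cases}\min\{1,\varepsilon_2\},&K=0,\\ \min\{1,\sqrt{\varepsilon_{2K+1}},\varepsilon_{2K+2}\},&K\ge1.\end{cases}$$

*The estimator of Section 3.3 attains this rate.*

**The Cost of Two Phases.** For $K=0$, the two-phase procedure of Theorem 1 attains the optimal error $m/n^{3/2}$. For $K\ge1$, suppose that

$$m^{(2K+1)/(2K+2)}\ll n\lesssim m^{(2K+3)/(2K+4)} .$$

Then the effect can be estimated consistently, but every outcome-blind linear summary trained on $n$ samples has constant worst-case bias.

**Application to Binary Candidates.** The instances behind Theorems 1 and 2 make every candidate invalid. The threshold for $K=0$ holds in a much smaller class.

**Theorem 3.** *Consider the models in $\mathcal M_0(B)$ in which $w_i,x,y,z\in\{-1,1\}$ and the following hold.*

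- *At least 99% of the candidates are valid and mutually independent given $z$.*
- *The remaining candidates are jointly independent of $z$ and the valid candidates.*

*If $n=o(m^{2/3})$, every estimator has worst-case expected absolute error at least $\frac14-o(1)$ on this class. If $n\gg m^{2/3}$, the minimax error tends to zero.*

## 4 Conclusion

In this model, dependence among candidates can produce a valid IV well before the dependence itself is detectable, provided the synthesis phase sees the risk factor. Withholding the outcome from a linear synthesis phase is harmless without competing factors and polynomially costly with them.

Several questions remain open. We have not treated unbounded total signal, general nonlinear summaries, or external knowledge of the signs of the loadings. For $K\ge1$, our lower bounds do not exclude faster rates in subclasses with binary latent variables or a valid majority.

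# Appendix

Appendix A discusses earlier work, and Appendix B contains the proofs.

## A Related Work

### A.1 Overview

The latent IV formulation is due to Kuang et al. (2020), whose structure learning step comes from Varma et al. (2019). Bai and Ng (2010) use latent factors as instruments when the factors are strong enough to estimate.

For many weak *valid* instruments of bounded total strength, the consistency threshold is $n\gg\sqrt m$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Invalid instruments are commonly handled by sparsity or voting rules (Kang et al., 2016; Lin et al., 2022), or by orthogonality between direct and first-stage effects (Kolesár et al., 2015; Bowden et al., 2015). Our Assumption 2 is of the second kind, but it concerns only $\theta$. The vectors $\operatorname{Cov}(\eta,x)$ and $\operatorname{Cov}(\eta,e)$ may be parallel.

### A.2 Method Comparison

**Sublinear Moment Estimation.** The closest technical work is by Kong and Valiant (2017, 2018). They estimate spectral moments, including quantities like $M_j$, from $o(m)$ samples, and they prove lower bounds for spectra and explained variance. The idea of Step 2 and the error scale $\varepsilon_j$ are theirs. Lemma 1 is a sample-splitting version that allows unknown sparse dependencies. Our lower bounds concern a fixed number of factors and every accuracy level, and they also constrain learned vectors.

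**Other Ingredients.** Janzing and Schölkopf (2018) study confounding through the spectral measure induced by a vector. Weights that are polynomials in a covariance matrix appear in partial least squares (Helland, 1988). Fitting atoms to noisy moments, with an analysis by interpolation, follows the approach of Wu and Yang (2020).

The undetectability of weak factors is classical (Baik et al., 2005; Onatski et al., 2013). Our coupling is built on Golub–Kahan bidiagonalization (1965), which Dumitriu and Edelman (2002) and Bloemendal and Virág (2013) apply to Gaussian matrices. We start it from the observed variables $x$ and $y$, and run it simultaneously in several models.

## B Extended Theoretical Results

We may assume $n\ge\sqrt m$. For smaller $n$ all the stated rates are of constant order, and minimax risks are nonincreasing in $n$. Note that $\xi\ge m^{\delta/2}$, so $\tau\lesssim\varepsilon_1$. Put $J=\lceil1/\delta\rceil$, so that $\xi^J\ge\sqrt m$.

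### B.1 Auxiliary Lemmas

**Lemma 1.** *With probability at least $1-1/m$ over the mask, the following hold conditionally on it, for $1\le j\le2K+2$:*

$$\mathbb E\|\Gamma^\top\hat\Gamma_j-M_j\|\lesssim\varepsilon_j,\qquad\mathbb E\|\hat\Gamma_j\|^2\lesssim\xi^{2j+2},\qquad\mathbb E\|\hat M_j-M_j\|\lesssim\varepsilon_{j+1}.$$

*Proof.* Each $w_iw_l$ has variance at most $B$. With $O(\log m)$ blocks, all the medians of means are within $\tau$ of their targets with probability at least $1-1/m$. Work on this event.

Entries of $L$ and $D'$ are at most $m^{-1/2}\le\tau$ in magnitude. Hence only entries on the diagonal or in the support of $D$ are masked, and unmasked entries of $\Sigma$ are at most $4\tau$. Let $\Sigma_\circ$ be the masked version of $\Sigma$. Then $\Sigma_\circ-L-D'$ has at most $B+1$ nonzero entries per row, each at most $6\tau$. So $\|\Sigma_\circ-L\|\lesssim\tau$. Since $\mathbb E\hat\Gamma_j=\Sigma_\circ^j\Gamma$, the biases in the statement are $O(\tau)$.

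For fixed vectors $u$ and $v$, the product $(u^\top w)(v^\top w)$ has $L^2$ norm $O(\|u\|\|v\|)$. The sum of its masked terms obeys the same bound, because the mask has bounded degree. Therefore $\operatorname{Var}(u^\top\hat\Sigma_jv)\lesssim\|u\|^2\|v\|^2/n$.

Let $\gamma_j$ be a fixed column of $\hat\Gamma_j$. We claim that $\operatorname{Var}(u^\top\gamma_j)\lesssim\varepsilon_j^2$ for unit vectors $u$. Summing over a basis then gives $\mathbb E\|\gamma_j\|^2\lesssim1+m\varepsilon_j^2\lesssim\xi^{2j+2}$. The claim holds for $j=0$ by Assumption 5. For $j\ge1$, conditioning on $\gamma_{j-1}$ gives

$$\operatorname{Var}(u^\top\gamma_j)\lesssim\operatorname{Var}(u^\top\Sigma_\circ\gamma_{j-1})+\mathbb E\|\gamma_{j-1}\|^2/n\lesssim\varepsilon_j^2 .$$

In the same way, each entry of $\hat M_j$ has variance $O(\varepsilon_j^2+\xi^{2j+2}/n)=O(\varepsilon_{j+1}^2)$. ∎

**Lemma 2.** *Take two lists in $\mathcal T$, the second marked by tildes. Let $\Delta_j=\max_{1\le i\le j}\|M_i-\tilde M_i\|$, and let $\Delta_j^x$ be the same quantity for the $xx$ entries.*

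*(a) $|\beta-\tilde\beta|\lesssim\Delta_{2K+1}$.*

*(b) If $K\ge1$, then $|\beta-\tilde\beta|^2\lesssim\Delta_{2K}$.*

*(c) Let $x_k$ be the first coordinate of $v_k$, and let $q(\lambda)=\prod_{k\ge1}(\lambda-\tilde\lambda_k)$. Then*

$$|\lambda_0-\tilde\lambda_0|+\sum_{k\ge1}\lambda_kx_k^2q(\lambda_k)^2\lesssim\Delta^x_{2K+2}.$$

*Proof.* For a polynomial $f$, write

$$[f]=\sum_kf(\lambda_k)v_kv_k^\top-\sum_kf(\tilde\lambda_k)\tilde v_k\tilde v_k^\top .$$

If $f$ has degree $j$, bounded coefficients and $f(0)=0$, then $\|[f]\|\lesssim\Delta_j$ and $|[f]_{xx}|\lesssim\Delta^x_j$. Put $f_0(\lambda)=\lambda\prod_{k\ge1}(\lambda-\lambda_k)(\lambda-\tilde\lambda_k)$.

Parts (a) and (b), and the bound on $|\lambda_0-\tilde\lambda_0|$, are symmetric in the two lists. For these we assume $\lambda_0\ge\tilde\lambda_0$. Every root of $f_0$ is then at distance at least $1/B$ from $\lambda_0$.

(a) We have $(1,0)\,[f_0]\,(-\tilde\beta,1)^\top=f_0(\lambda_0)\alpha^2(\beta-\tilde\beta)$, and $f_0$ has degree $2K+1$.

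(b) Among the $2K$ pairs with $k\ge1$ in the two lists, let $(\lambda_*,v_*)$ have the eigenvalue nearest to $\tilde\lambda_0$. Put $f=f_0/(\lambda-\lambda_*)$. Each other eigenvalue $\mu$ among these pairs satisfies $|\lambda_*-\mu|\le2|\tilde\lambda_0-\mu|$. Hence $|f(\lambda_*)|\lesssim|f(\tilde\lambda_0)|$. Moreover,

$$f(\lambda_0)v_0v_0^\top-f(\tilde\lambda_0)\tilde v_0\tilde v_0^\top=\pm f(\lambda_*)v_*v_*^\top+O(\Delta_{2K}).$$

We may assume that $\Delta_{2K}$ is below a small constant. The first term has norm $\gtrsim1$, which forces $|f(\tilde\lambda_0)|\gtrsim1$. The determinant of the left side is $-f(\lambda_0)f(\tilde\lambda_0)\alpha^2\tilde\alpha^2(\beta-\tilde\beta)^2$. The determinant of the right side is $O(\Delta_{2K})$.

(c) The $xx$ entry of $[(\lambda-\tilde\lambda_0)f_0]$ is $(\lambda_0-\tilde\lambda_0)f_0(\lambda_0)\alpha^2$, which bounds $|\lambda_0-\tilde\lambda_0|$. Now drop the ordering assumption and take $f=\lambda(\lambda_0-\lambda)q^2$, of degree $2K+2$. The first list contributes at least $B^{-1}\sum_{k\ge1}\lambda_kx_k^2q(\lambda_k)^2$ to $[f]_{xx}$. The second contributes $O(|\lambda_0-\tilde\lambda_0|)$. ∎

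### B.2 Upper Bounds in Theorems 1 and 2

Losses are bounded, so failure of the mask costs $O(1/m)$. On the event of Lemma 1, the true list has objective value $O(1)$ in expectation. So the fitted and true moments differ by at most $Y\varepsilon_{j+1}$ in the fitted entries, where $\mathbb EY\lesssim1$. Parts (a) and (b) of Lemma 2 give the upper bound in Theorem 2.

For synthesis, the coefficients of $q$ are bounded. Lemma 1 gives

$$\Gamma^\top\hat a=\sum_{k=0}^K\lambda_kq(\lambda_k)x_kv_k+r,\qquad\mathbb E\|r\|\lesssim\varepsilon_{K+1}.$$

If $K=0$, the sum is $\lambda_0\alpha^2(1,\beta)^\top$, so $\operatorname{bias}(\hat a)\lesssim\|r\|$.

If $K\ge1$, put $\Delta=Y\varepsilon_{2K+3}$. By Lemma 2(c) and Cauchy–Schwarz, the terms with $k\ge1$ sum to $O(\sqrt\Delta)$. When $\Delta$ is small, the same lemma gives $q(\lambda_0)\gtrsim1$. The term with $k=0$ is then a multiple of $(1,\beta)^\top$ with coefficient $\gtrsim1$. Thus $\operatorname{bias}(\hat a)\lesssim\sqrt\Delta+\|r\|$.

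Estimating $\Gamma^\top\hat a$ on $n$ new samples adds to $r$ an error of expected size $O(\mathbb E\|\hat a\|/\sqrt n)=O(\varepsilon_{K+2})$. Since $n\ge\sqrt m$, we have $\varepsilon_{K+1}\le\varepsilon_{K+2}\le\sqrt{\varepsilon_{2K+3}}$. All the upper bounds in Theorem 1 follow. ∎

### B.3 A Coupling Theorem

Limits below are along arbitrary sequences with $m\to\infty$ and $\sqrt m\le n\le m^{1-\delta}$.

Fix $p\in\{1,2\}$. A *Gaussian experiment* is specified by a symmetric matrix

$$A=\begin{pmatrix}0&\Gamma^\top\\ \Gamma&L\end{pmatrix},\qquad\Gamma\in\mathbb R^{m\times p},$$

of bounded rank with $\|A\|\le1/100$. Draw a Haar matrix $U\in O(m)$ and $n$ independent vectors $(o,w)\sim N(0,I+A)$. The data are the $n$ pairs $(o,Uw)$.

**Theorem 4.** *Take a fixed number of Gaussian experiments, indexed by $g$. Suppose that for every $g$ and every fixed $j\ge0$,*

$$\Gamma_g^\top L_g^j\Gamma_g-\Gamma_1^\top L_1^j\Gamma_1=o(\varepsilon_{j+1}).\tag{2}$$

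*Then the experiments have a coupling with the following two properties.*

*(a) All the data sets coincide with probability tending to one.*

*(b) Suppose that bounded deterministic vectors $u_g\in\mathbb R^m$ satisfy, for every fixed $j\ge0$,*

$$\sum_gu_g^\top L_g^j\Gamma_g=O(\varepsilon_j).\tag{3}$$

*Then every unit vector $\hat a$ computed from the common data satisfies $\sum_g\hat a^\top U_gu_g=O_P(m^{-1/2})$.*

The proof repeatedly removes $p$ samples and $p$ coordinates. What remains is an experiment of the same kind, in which the visible coordinates are more weakly tied to the hidden ones. We first treat the case in which they are not tied at all.

**Lemma 3.** *Let $L$ be symmetric, of bounded rank, with $\|L\|\le1/100$. Let $U$ be Haar, and let $W$ have $n=o(m)$ independent rows with law $N(0,I+ULU^\top)$. Then the law of $W$ is within $o(1)$ in total variation of that of a standard Gaussian matrix. Also, $\hat a(W)^\top Uu=O_P(m^{-1/2})$, uniformly over $\|u\|\le1$ and over functions with $\|\hat a\|\le1$.*

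*Proof.* The likelihood ratio against the standard Gaussian has second moment $\mathbb E\det(I-LULU^\top)^{-n/2}$. Let the columns of $F$ be an orthonormal basis of the range of $L$. The second moment is at most $\mathbb E\exp(Cn\|F^\top UF\|_F^2)$. The boundedly many entries of $F^\top UF$ are sub-Gaussian with variance proxy $O(1/m)$. By Hölder's inequality the bound tends to $1$, which proves the first claim.

For the second claim, only the action of $U$ on the span of $u$ and the range of $L$ matters. We may therefore take $U$ to be Haar on $SO(m)$. Negating this action preserves both the prior and the likelihood, so $\mathbb E[Uu\mid W]=0$. The posterior density is proportional to $e^{\psi(U)}$, where

$$\psi(U)=\tfrac12\operatorname{tr}(U\bar LU^\top W^\top W),\qquad\bar L=I-(I+L)^{-1}.$$

With probability tending to one, $\|W^\top W\|\le2m$. Along unit-speed geodesics of the Frobenius metric we then have $|\psi''|\le2\|\bar L\|\|W^\top W\|\le4m/99$.

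The Ricci curvature of $SO(m)$ is $(m-2)/4$ (Meckes, 2019). The criterion of Bakry and Émery (1985) states that $\operatorname{Ric}-\operatorname{Hess}\psi\ge\kappa>0$ implies $\operatorname{Var}f\le1/\kappa$ for all 1-Lipschitz $f$. It applies here with $\kappa=m/5$ and $f(U)=\hat a(W)^\top Uu$. ∎

*Proof of Theorem 4.*

**One Reduction Step.** A state consists of a subspace $\mathcal X\subseteq\mathbb R^{p+m}$, a matrix $E$ with $p$ orthonormal columns in $\mathcal X$, a symmetric matrix $A$ supported on $\mathcal X$, and a data matrix $X$. Given the history, the rows of $X$ are independent $N(0,I+A)$ vectors on $\mathcal X$. Initially $\mathcal X$ is the whole space, $E$ selects the coordinates of $o$, and $X$ is the unrotated sample.

Let $P$ project onto the orthogonal complement $\mathcal X'$ of the columns of $E$ in $\mathcal X$. Define

$$T_j=E^\top A^jE,\quad S=I+T_1,\quad\Psi=PAES^{-1},\quad A'=PAP-\Psi S\Psi^\top,$$

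$$H=(XE)^\top XE,\quad Q=XEH^{-1/2},\quad V=PX^\top Q,\quad G=V^\top V,\quad E'=VG^{-1/2}.$$

Complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$ by a fixed rule, and put $X'=Q_\perp^\top X$. Then

$$X=QH^{1/2}E^\top+QG^{1/2}E'^\top+Q_\perp X'.\tag{4}$$

Gaussian regression of $XP$ on $XE$ gives

$$V=\Psi H^{1/2}+(I+A')^{1/2}Z,\tag{5}$$

where $Z$ has $p$ standard Gaussian columns in $\mathcal X'$. The variables $Q,H,Z,X'$ are independent given the history. The frame $Q$ is uniform, and $X'$ has independent $N(0,I+A')$ rows. So $(\mathcal X',E',A',X')$ is a new state. Since $I+A'$ is a Schur complement of $I+A$, the bounds on rank and norm persist.

Because $A'$ and $\Psi$ have bounded rank, (5) gives $G=m(I+o_P(1))$ and

$$\|A'E'\|=O_P(\|AE\|/\xi+m^{-1/2}).\tag{6}$$

We also need an algebraic identity. We have $\Psi=(AE-ET_1)S^{-1}$, and $A'v=Av-(E+\Psi)E^\top Av$ for $v\in\mathcal X'$. By induction on $j\ge0$,

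$$A'^j\Psi=\sum_{i=0}^{j+1}A^iE\,C_{ji},\qquad\Psi^\top A'^j\Psi=S^{-1}\sum_{i=0}^{j+1}T_{i+1}C_{ji},\tag{7}$$

where each $C_{ji}$ is a fixed polynomial in $S^{-1},T_1,\dots,T_{j+1}$. All these matrices are bounded, so the dependence on the $T_i$ is Lipschitz.

**The Invariants.** Regard $u_g$ as a vector in $\mathbb R^{p+m}$. We maintain

$$T_j^g-T_j^1=o_P(\varepsilon_{j-1})\quad(j\ge1),\tag{8}$$

$$\sum_gu_g^\top A_g^jE_g=O_P(\varepsilon_{j-1})\quad(j\ge0).\tag{9}$$

Initially $T_1=0$ and $u_g^\top E_g=0$. Also $PA^jE=\sum_{i<j}L^i\Gamma T_{j-1-i}$ and $T_{j+1}=\Gamma^\top PA^jE$. Hence (2) implies (8), and then (3) implies (9).

**Coupling One Step.** Use the same $Q$ in all experiments. By (8), the matrices $S_g$ differ by $o_P(n^{-1/2})$. The laws of the $H_g$ therefore have relative entropy $o_P(1)$, and we couple them to be equal with probability tending to one.

In each experiment, choose a subspace of $\mathcal X'$ that contains the ranges of $A'$ and $\Psi$. Give it the same bounded dimension in all experiments. Splitting (5) along this subspace and its complement gives

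$$G=H^{1/2}\Psi^\top\Psi H^{1/2}+O_P(\sqrt n)+\mathcal W .$$

Here $\mathcal W$ is a standard $p\times p$ Wishart matrix with $m-O(1)$ degrees of freedom, independent of the other terms. By (7) and (8), those other terms differ between experiments by $o_P(n\varepsilon_1)+O_P(\sqrt n)=o_P(\sqrt m)$.

By the local limit theorem for densities, $(\mathcal W-\mathbb E\mathcal W)/\sqrt m$ converges in total variation to a nondegenerate Gaussian on symmetric matrices. A shift of size $o(\sqrt m)$ thus changes the law of $\mathcal W$ by $o(1)$. So we can also couple the $G_g$ to be equal with probability tending to one.

On the event that both $H$ and $G$ agree, put $R=H^{1/2}G^{-1/2}=O_P(1/\xi)$. By (5),

$$T_j'=R^\top\Psi^\top A'^j\Psi R+O_P(\sqrt n/m)\qquad(j\ge1),$$

$$u^\top A'^jE'=u^\top A'^j\Psi R+O_P(m^{-1/2})\qquad(j\ge0).$$

By (7) and (8), the matrices $\Psi^\top A'^j\Psi$ differ between experiments by $o_P(\varepsilon_{j+1})$. Since $\xi^{-2}\varepsilon_{j+1}=\varepsilon_{j-1}$ and $\sqrt n/m=o(\varepsilon_0)$, invariant (8) persists.

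The coefficients $C_{ji}$ differ between experiments by $o_P(\varepsilon_j)$. So (7) and (9) give $\sum_gu_g^\top A_g'^j\Psi_g=O_P(\varepsilon_j)$. Multiplying by $R$ shows that (9) persists. The coupling does not depend on the vectors $u_g$.

**Termination.** Perform $J$ steps, obtaining mutually orthogonal frames $E_0,\dots,E_J$ in each experiment. Extend $U$ to act as the identity on $o$, and put $F_l=UE_l$. The frame $(F_1,\dots,F_J)$ is uniform and independent of the unrotated sample, so we take it to be the same in all experiments. By (4), the observed data are a fixed function of the matrices $Q,H,G$ from the $J$ steps, the frames $F_l$, and the last block $X_JU^\top$.

Condition on the history and on the $F_l$. Then $U$ is a uniform isometry from the complement of $(E_0,\dots,E_J)$ onto the complement of $(F_0,\dots,F_J)$. By (6), $\|A_JE_J\|=O_P(m^{-1/2})$. Replace $A_J$ by its compression to the complement of $E_J$. This changes the conditional joint law of $(U,X_J)$ by relative entropy $O_P(n/m)$.

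After the replacement, $X_JE_J$ is independent standard noise, and Lemma 3 applies to the remaining columns. So in every experiment, the conditional law of the last block is within $o_P(1)$ of the same standard Gaussian law. Coupling these blocks proves (a).

For (b), let $u_g^\perp$ be the component of $u_g$ orthogonal to the frames of experiment $g$. Then

$$\sum_g\hat a^\top U_gu_g=\sum_{l=1}^J\hat a^\top F_l\sum_g(E_l^g)^\top u_g+\sum_g\hat a^\top U_gu_g^\perp .$$

The first sum is $O_P(m^{-1/2})$ by (9) with $j=0$. Each term of the second is $O_P(m^{-1/2})$ by Lemma 3, applied within its own experiment. ∎

### B.4 Lower Bound in Theorem 2

**Realizing a Family of Lists.** Consider lists $(\lambda_k,v_k)$ with $v_k\in\mathbb R^p$ bounded and $\lambda_k$ in a fixed compact subset of $(0,\infty)$. Suppose that $\beta$ is bounded, and that $|\alpha|$ and the gap below $\lambda_0$ are bounded away from zero. Multiply all the $\lambda_k$ by one small constant, and then all the $v_k$ by another. This preserves $\beta$ and every equality between moments.

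For a small constant $\kappa$, we may thus assume that $N=\kappa^2I-\sum_kv_kv_k^\top\succeq\kappa^2I/2$. Take orthonormal vectors $u_0,\dots,u_K$ and a matrix $U_b$ of $p$ further orthonormal columns. With $(f_0,\dots,f_K)=(z,c)$ and $\eta$ independent and standard Gaussian, put

$$w=\sum_k\sqrt{\lambda_k}\,u_kf_k+\eta,\qquad o=\sum_k\frac{v_kf_k}{\sqrt{\lambda_k}}+N^{1/2}U_b^\top\eta+\zeta .$$

The independent Gaussian noise $\zeta$ is chosen to make $\operatorname{Cov}(o)=I$. We set $o=(x,y)$ when $p=2$, and $o=x$ when $p=1$.

With small enough constants this defines a Gaussian experiment. It has $\Gamma^\top\Gamma=\kappa^2I$ and higher moments given by (1). For $p=2$ and $B\ge B_0(K)$, all the assumptions of Section 3.2 hold after rotation, except possibly $L_{ii}\le m^{-1/2}$. That one holds with probability tending to one, since $\max_iL_{ii}=O_P(\log m/m)$.

**Reduction to Sequences.** Suppose that a claimed lower bound fails. Then the ratio of the minimax risk to the claimed rate tends to zero along some sequence. Choose $t\to0$ so slowly that this ratio is $o(t)$. It suffices to force a loss of order $t$ times the rate, with probability bounded away from zero.

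**Two Hard Models.** Let $0<h,b\le1$. Take the $2K+2$ nodes $1,2,\dots,2K+1,2K+1+h$, and write $\mu_*=2K+1$. For each node $\mu$, set

$$\omega_\mu=\frac h{\prod_{\mu'\ne\mu}(\mu-\mu')},\qquad v_\mu=\sqrt{\frac{|\omega_\mu|}{\mu}}\ \big(1,\ b(\mu-\mu_*)\big)^\top .$$

The signs of the $\omega_\mu$ alternate. The nodes of each sign form a list of $K+1$ pairs $(\mu,v_\mu)$, whose largest node plays the role of the IV. The two largest nodes have $|\omega_\mu|\asymp1$, and the corresponding effects are $0$ and $bh$.

For $j\ge1$, the difference between the $j$th moments is $h$ times the divided difference, of order $2K+1$, of

$$\mu\mapsto\mu^{j-1}\begin{pmatrix}1&b(\mu-\mu_*)\\ b(\mu-\mu_*)&b^2(\mu-\mu_*)^2\end{pmatrix}.$$

This divided difference annihilates polynomials of degree at most $2K$. Therefore:

- the $xx$ entry vanishes for $j<2K+2$ and is otherwise $O(h)$;
- the $xy$ entry vanishes for $j<2K+1$ and is otherwise $O(bh)$;
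- the $yy$ entry vanishes for $j<2K$ and is otherwise $O(b^2h)$.

Write $r_j=\min\{1,\varepsilon_j\}$. For $K=0$, take $b=1$ and $h=tr_2$. For $K\ge1$, take $h=tr_{2K+3}$ and $b=\sqrt{r_{2K+1}/r_{2K+3}}$. In the latter case $b^2h=tr_{2K+1}$ and

$$bh=t\sqrt{r_{2K+1}r_{2K+3}}=t\min\{1,\sqrt{\varepsilon_{2K+1}},\varepsilon_{2K+2}\}.$$

Condition (2) holds in both cases. By Theorem 4(a), any estimator errs by at least $bh/2$ with probability at least $\frac12-o(1)$ in one of the two experiments. ∎

### B.5 Lower Bounds in Theorem 1

Two models are not enough here, because a summary could be designed to cancel the confounders of both. We use a larger family together with Theorem 4(b).

Normalize $\|\hat a\|=1$, and realize lists as in Appendix B.4 with $p=1$. In experiment $g$, let $\mathcal S_g$ be the span of $u_0,\dots,u_K$ and $U_b$. Choose a unit vector $u_\perp$ orthogonal to $\mathcal S_g$. We take $\beta=0$ and

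$$y=e=e_0+u_\perp^\top\eta,$$

where $e_0$ is $0$, $U_b^\top\eta$ or $c_1$, according to the case below. These outcomes satisfy the assumptions of Section 3.2. Put $s_g=\operatorname{Cov}(w,e_0)\in\mathcal S_g$, and define

$$d_g=\hat a^\top U_g\Gamma_g,\qquad \nu_g=\hat a^\top U_gs_g,\qquad Y_g=\hat a^\top U_gu_\perp .$$

The bias in experiment $g$ is $\min\{1,|\nu_g+Y_g|/|d_g|\}$. In each case we will show, for a suitable $\rho\le1$ and every $g$, that

$$\rho\,|d_g|\le C\max_{g'}|\nu_{g'}|+O_P(m^{-1/2}).\tag{10}$$

**Why (10) Suffices.** For any bounded $u$, the single vector $u/\sqrt n$ satisfies (3). Hence $\hat a^\top U_gu=O_P(\sqrt{n/m})$. This justifies the remark after Theorem 1. It also shows that the component of $\hat a$ orthogonal to $U_g\mathcal S_g$ has norm $1-o_P(1)$.

The law of the training data depends on $U_g$ only through its action on $\mathcal S_g$. We may therefore draw $U_gu_\perp$ last, uniformly from the unit sphere of the complement.

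Let $g$ maximize $|\nu_g|$. With probability at least $1/4$ for large $m$, the variable $Y_g$ has the same sign as $\nu_g$ and magnitude at least $m^{-1/2}/2$. By (10), the bias in that experiment is then $\gtrsim\rho$ with probability at least $1/5$. There are boundedly many experiments, so one of them has bias $\gtrsim\rho$ with probability bounded away from zero.

**Weights That See Only $w$.** Use one model with $\Phi=0$, and take $e_0=0$. Observing $w$ alone is equivalent to a Gaussian experiment in which $o$ is independent noise. In that experiment every bounded vector satisfies (3). So $d_1=O_P(m^{-1/2})$, and (10) holds with $\rho=1$. This proves part (a).

**Weights That See $(w,x)$, with $K=0$.** Use one model and $e_0=U_b^\top\eta$, so that $s_1=U_b$. Put $\rho=r_1$ and

$$u=\rho\,(\Gamma-\kappa^2N^{-1/2}U_b).$$

Then $u^\top\Gamma=0$, and $u^\top L^j\Gamma=O(\rho)=O(\varepsilon_j)$ for $j\ge1$. Theorem 4(b) gives (10).

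**Weights That See $(w,x)$, with $K\ge1$.** Put $h=tr_{2K+3}$ and $\mu_*=K+1$. We construct lists of the form

$$\lambda_0=\mu_*+hb_1,\qquad\lambda_0v_0^2=1+hb_0,\qquad\lambda_kv_k^2=h\pi_k\quad(k\ge1),$$

with parameters near $\lambda_k=k$, $\pi_k=1$ and $b_0=b_1=0$. For every polynomial $f$ of degree at most $2K$, we require

$$\sum_{k=1}^K\pi_kf(\lambda_k)+\frac{(1+hb_0)f(\mu_*+hb_1)-f(\mu_*)}h=\sum_{k=1}^Kf(k).\tag{11}$$

The left side extends polynomially to $h=0$, where the fraction becomes $b_0f(\mu_*)+b_1f'(\mu_*)$.

Treat $h$ and $\lambda_1$ as parameters. Then (11) consists of $2K+1$ equations in the $2K+1$ unknowns $\pi_1,\dots,\pi_K,\lambda_2,\dots,\lambda_K,b_0,b_1$. Its Jacobian at the base point with $h=0$ is invertible. Indeed, a polynomial annihilated by all its columns has a root at $1$ and double roots at $2,\dots,K,\mu_*$. That makes $2K+1$ roots, so the polynomial is zero.

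The implicit function theorem now gives bounded solutions with $\pi_k\ge1/2$, for all small $h$ and all $\lambda_1$ in a fixed interval around $1$. Choose $J+1$ distinct fixed values $\lambda_1^g$ in this interval, and realize the resulting lists.

By (11) and the realization, their moments agree for $0\le j\le2K+1$. Higher moments differ by $O(h)=o(\varepsilon_{2K+3})$. Thus (2) holds.

Take $e_0=c_1$ and $\rho=\sqrt h$. Then $s_g^\top L_g^j\Gamma_g=\rho\,\chi_g(\lambda_1^g)^j$ with $\chi_g\asymp1$, where $\lambda_1^g$ now denotes the rescaled eigenvalue. Fix $g$. By inverting a fixed Vandermonde matrix, we find bounded coefficients $\gamma_{g'}$ with

$$\rho\,\Gamma_g^\top L_g^j\Gamma_g=\sum_{g'}\gamma_{g'}\,s_{g'}^\top L_{g'}^j\Gamma_{g'}\qquad(0\le j\le J).$$

So the vectors $u_{g'}=\rho\,\Gamma_g\mathbf 1\{g'=g\}-\gamma_{g'}s_{g'}$ satisfy (3) for $j\le J$. They also satisfy it for $j>J$, because then $\varepsilon_j\ge1$. Theorem 4(b) gives (10) with $\rho=\sqrt{tr_{2K+3}}$. The reduction to sequences completes the proof of part (b). ∎

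### B.6 Proof of Theorem 3

The upper bound follows from Theorem 2, after discarding samples if necessary. For the lower bound, let $\sqrt m\le n=o(m^{2/3})$.

**The Causal Model.** Let $z,c,c'$ be independent fair signs, and let $\beta=\pm\frac14$. Generate binary $x$ and $y$ by

$$\mathbb E[x\mid z,c,c']=\frac{z+c}4+\frac{c'(7-zc)}{16},\qquad\mathbb E[y\mid x,z,c,c']=\beta\Big(x-\frac c2-2c'\Big).$$

Both means lie in $[-\frac78,\frac78]$. The variable $z$ is a valid IV with $\operatorname{Cov}(z,x)=\frac14$, and the effect is $\beta$. Direct calculation gives

$$\mathbb E[x\mid z,c]=\frac{z+c}4,\qquad\mathbb E[y\mid z,c]=\frac{\beta(z-c)}4,\qquad\mathbb E[xy\mid z,c]=0 .$$

So the law of $(x,y)$ given $(z,c)$ is unchanged if we swap $z$ with $c$ and negate $\beta$.

**The Candidates.** Put $\sigma^2=1/400$. Independently for each $i$, draw $\ell_i=(\vartheta_i,\phi_i)$ as follows, using a fair sign:

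- with probability $199/200$, set $\ell_i=\big(\pm\sigma\sqrt{200/(199m)},\,0\big)$;
- otherwise, set $\ell_i=\big(0,\,\pm1/\sqrt{2m}\big)$.

Then $\ell_i$ is symmetric with covariance $\sigma^2I/m$. Also $\|\phi\|^2\le\frac12$ always, and $\|\phi\|^2\to\sigma^2$ in probability. Given $(z,c)$, and independently of $(c',x,y)$, draw

$$\tilde w\sim N(\vartheta z+\phi c,\ I-\phi\phi^\top),\qquad w_i=\operatorname{sign}(\tilde w_i).$$

With probability tending to one, at least 99% of the candidates are of the first type. We check that the model then belongs to the class.

Candidates of the first type are valid and independent given $z$, with $|\mathbb Ew_iz|\asymp m^{-1/2}$. The others are jointly independent of these and of $z$. This gives Assumptions 1–3 with $K=0$ and $\theta=\mathbb E[wz]$.

Given $c=1$, two invalid coordinates of $\tilde w$ have, up to signs, standardized means $s$ and correlation $r=-s^2$, where $s^2=1/(2m-1)$. The expected product of their signs is a smooth function of $(s,r)$ that is even in $s$. Its expansion is $\frac2\pi(s^2+r)+O(s^4+r^2)=O(m^{-2})$. This gives Assumption 4.

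Finally, given $c$, the invalid block of $\tilde w$ has density at most $\sqrt{2e}$ relative to a standard Gaussian. Assumption 5 therefore follows from fourth-moment bounds for sums of independent signs.

**A Symmetric Reference Law.** Reveal $\tilde w$ to the estimator. Condition on the matrix $O\in\{\pm1\}^{n\times2}$ of values of $(z,c)$. We show that the sample $\tilde W$ is within $o(1)$ in total variation of a matrix with independent $N(0,I+\sigma^2OO^\top/m)$ columns. This reference law is unchanged by swapping $z$ and $c$. The two values of $\beta$ are then asymptotically indistinguishable, and the theorem follows.

The matrix $H=O^\top O$ has norm at most $2n$ and is invertible with probability tending to one. A rotation of the samples splits $\tilde W$ into $V=\ell H^{1/2}+Z\in\mathbb R^{m\times2}$ and $n-2$ noise vectors. Given $\ell$, these vectors and the two columns of $Z$ are independent $N(0,I-\phi\phi^\top)$. Let $\mathbb P$ be the resulting law of the data. Let $\mathbb P_0$ be the law obtained when the noise covariance is $I$.

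*From $\mathbb P$ to $\mathbb P_0$.* Draw $V$ under $\mathbb P_0$, and draw $\ell,\ell'$ independently from the posterior given $V$. The triples $(V_i,\ell_i,\ell_i')$ are independent across $i$. Write $Z'=V-\ell'H^{1/2}$. The second moment of $d\mathbb P/d\mathbb P_0$ is

$$\mathbb E\Big[\Lambda\Lambda'\big(1-(\phi^\top\phi')^2\big)^{-(n-2)/2}\Big],\qquad\Lambda=\frac1{1-\|\phi\|^2}\exp\Big(-\frac{\|Z^\top\phi\|^2}{2(1-\|\phi\|^2)}\Big)\le2,$$

where $\Lambda'$ is defined in the same way from $(Z',\phi')$.

By sign symmetry, $|\mathbb E[\phi_i\mid V_i]|\lesssim\|V_i\|/(\xi\sqrt m)$. Hence $\mathbb E\,\phi^\top\phi'=O(n/m)$. By Hoeffding's inequality, $\phi^\top\phi'$ is sub-Gaussian about its mean with variance proxy $O(1/m)$. The last factor in the second moment lies between $1$ and $\exp(n(\phi^\top\phi')^2)$. Since $n^3/m^2\to0$, it tends to $1$ in $L^1$.

The pair $(Z^\top\phi,Z'^\top\phi')$ is a sum of independent centered vectors with fourth moments $O(m^{-2})$. Because $Z_i$ and $Z_i'$ both equal $V_i+O(1/\xi)$, its cross-covariance is

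$$m\,\mathbb E\big[\mathbb E[\phi_i\mid V_i]^2\,V_iV_i^\top\big]+O(1/\xi)=o(1).$$

So the pair converges in law to two independent $N(0,\sigma^2I_2)$ vectors. Bounded convergence gives $\mathbb E\Lambda\Lambda'\to1$. Thus the second moment tends to $1$, and $\operatorname{TV}(\mathbb P,\mathbb P_0)\to0$.

*From $\mathbb P_0$ to the reference law.* Under both laws, the rows of $V$ are independent, and each is a random shift of a standard Gaussian in $\mathbb R^2$. The shift is $\mu=H^{1/2}\ell_i$ under $\mathbb P_0$, and $\mu'\sim N(0,\sigma^2H/m)$ under the reference law. Their moments agree through order three.

Let $f$ and $f'$ be the two row densities, and let $\varphi$ be the standard Gaussian density. For large $m$ we have $f'\ge\varphi/2$. The Hermite expansion gives

$$\int\frac{(f-f')^2}{f'}\le2\sum_{k\ge4}\frac{\|\mathbb E\mu^{\otimes k}-\mathbb E\mu'^{\otimes k}\|_F^2}{k!}\le\sum_{k\ge4}\Big(\frac{Cn}m\Big)^k\lesssim\Big(\frac nm\Big)^4 .$$

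Over all $m$ rows, the relative entropy is $O(n^4/m^3)=o(1)$. ∎
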